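# Matrix Completion with the Neural Tangent Kernel at Every Ratio of Rows to Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radhakrishnan, Stefanakis, Belkin and Uhler showed that, for a target matrix of fixed size, the neural tangent kernel (NTK) of an infinitely wide fully connected network completes each row separately using one closed form kernel. We extend their theorem to networks of finite width and to matrices with any number of rows. Each row is completed by regression with an *effective kernel*, started from a Gaussian offset. Both are computed from a recursion that reduces to theirs at infinite width. The error is of order $k^{-1/2}$ up to logarithms, where $k$ is the smallest width, uniformly over the number of rows, the observation pattern and the other widths. For a fixed feature prior, the effective kernel approaches the NTK if and only if the number of observed entries is $o(k)$. When every column has many more observations than the last hidden layer has units, it approaches the neural network Gaussian process (NNGP) kernel instead.

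## 1. Introduction

In matrix completion we observe the entries of $Y\in\mathbb R^{m\times n}$ on a set $S\subset[m]\times[n]$ and wish to impute the rest. The framework of [1] fixes a *feature prior* $Z\in\mathbb R^{p\times n}$ and models $Y$ by the output $G_{d+1}$ of a network with $d$ hidden layers:
$$G_1=W_0Z,\qquad H_\ell=\phi(G_\ell)/\sqrt{k_\ell},\qquad G_{\ell+1}=W_\ell H_\ell\quad(1\le \ell\le d).\tag{1}$$
Here $W_\ell\in\mathbb R^{k_{\ell+1}\times k_\ell}$, $k_0=p$ and $k_{d+1}=m$. The missing entries are imputed by kernel regression with the NTK [2] of this network. Theorem 1 of [1] computes the limit of that kernel as the hidden widths tend to infinity. It vanishes between different rows, and within a row it is given by an explicit function $\kappa_d$ of the columns of $Z$.

That limit holds $m$ fixed. However, $m$ is the size of the last layer, and it need not be small compared with the widths: the drug screen in [1] has $978$ rows. In this work, we determine the imputation for every $m$.

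#### An Effective Kernel for Any Number of Rows

Convergence of the NTK is well understood when outputs are few. It holds for general architectures [4], and there are quantitative bounds for scalar outputs [3, 5] and for a fixed number of outputs [6, 7]. In particular, [7] obtains the rate $k^{-1/2}$ for smooth activations, with constants depending on the output dimension. The closest bound we know that tracks $m$ is the operator norm estimate of [8]. It contains the factor $\sqrt{m/k}$, so it is informative only for $m\ll k$.

When outputs are as numerous as hidden units, [9] computes the limiting spectrum of the kernel for one input and orthogonal weights. Spectra with many inputs and a fixed number of outputs are treated in [10]. A spectrum does not determine the imputed values.

Our main result, Theorem 1, gives the law of each imputed row, with no assumption relating $m$ to the widths or the widths to each other. The activation may be any nonconstant Lipschitz function, and $n$ may grow as a small power of $k$.

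#### A Sharp Threshold through a Forward and a Backward Recursion

The effective kernel is obtained by coupling the forward recursion for $\kappa_d$ to a backward recursion that records how strongly the observations constrain each layer. Equations of this type arise in the state evolution of multilayer message passing [11, 12, 13], which describes the iterates of an algorithm for fixed $n$ and proportional layer sizes. Finite width is also known to renormalize the kernel in random feature regression [14] and in Bayesian deep linear networks [15]. Here we analyze the exact regression solution, with an error bound that is uniform in the layer sizes. This yields matching upper and lower bounds on the distance between the effective kernel and the kernel of [1].

## 2. Matrix Completion with the Finite Width NTK

We begin with the kernel at finite width. All weights are independent $\mathcal N(0,1)$ variables, and $k=\min_{1\le\ell\le d}k_\ell\ge2$.

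**Definition 1 (NTK and imputation).** The NTK of Eq. [1] is the $mn\times mn$ matrix
$$\mathbf K_{(i,j),(i',j')}=\langle\nabla_W (G_{d+1})_{ij},\nabla_W (G_{d+1})_{i'j'}\rangle .$$
The imputation is $\hat Y=\mathbf K_{\cdot,S}\mathbf K_{S,S}^{-1}Y_S$.

We assume that the columns $z^{(j)}$ of $Z$ are unit vectors and that $|Y_{ij}|\le1$ on $S$. The activation $\phi$ is Lipschitz, nonconstant, and normalized by $\mathbb E\phi(g)^2=1$ for $g\sim\mathcal N(0,1)$. Thus the ReLU is $\sqrt2\max(x,0)$. Gradients are computed with a fixed bounded Borel version of $\phi'$.

Let $\Sigma_0=\Theta_0=Z^TZ$. For $1\le\ell\le d$, take $g_\ell\sim\mathcal N(0,\Sigma_{\ell-1})$, let $D_\ell=\operatorname{diag}\phi'(g_\ell)$, and set
$$\Sigma_\ell=\mathbb E\,\phi(g_\ell)\phi(g_\ell)^T,\qquad \Theta_\ell=\Sigma_\ell+\mathbb E[D_\ell\Theta_{\ell-1}D_\ell].\tag{2}$$
The matrix $\Sigma_d$ is the NNGP kernel, and $(\Theta_d)_{jj'}=\kappa_d({z^{(j)}}^Tz^{(j')})$ in the notation of [1]. Theorem 1 of [1] states that $\mathbf K\to I_m\otimes\Theta_d$.

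We assume that $\Sigma_1,\dots,\Sigma_d\succeq\lambda I$ for some $\lambda>0$. For the ReLU, such a $\lambda$ exists when no two columns of $Z$ are collinear. If $Z^TZ\succeq\lambda_0I$, we may take $\lambda=2^{-d}\lambda_0$.

**Constants.** The letters $C,c$ denote positive quantities with $C,1/c\le(2n/\lambda)^b$, where $b$ depends only on $d$ and $\phi$. They do not depend on $m,p,S,Y$ or the widths.

### The Other Rows Act on a Row through a Kernel and an Offset

Let $S_i\subset[n]$ be the observed columns of row $i$, and let $y_i\in\mathbb R^n$ be that row with its missing entries set to zero. For $A\succ0$ and $t\ge0$, let $R_i^t(A)$ be the inverse of the $S_i\times S_i$ submatrix of $A+ty_iy_i^T$, padded with zeros to size $n\times n$. Write $R_i=R_i^0$.

Let $S^\circ$ consist of the observed entries outside row $i$, and define
$$K_i=\mathbf K_{i,i}-\mathbf K_{i,S^\circ}\mathbf K_{S^\circ,S^\circ}^{-1}\mathbf K_{S^\circ,i},\qquad \xi_i=\mathbf K_{i,S^\circ}\mathbf K_{S^\circ,S^\circ}^{-1}Y_{S^\circ},$$
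where the subscript $i$ selects all $n$ entries of the row. Block elimination gives the exact formula
$$\hat Y_i=\xi_i+K_iR_i(K_i)(y_i-\xi_i).\tag{3}$$
In the limit of [1], $K_i\to\Theta_d$ and $\xi_i\to0$. To describe these quantities in general, define for $A,\Lambda\succeq0$
$$P(A,\Lambda)=A^{1/2}(I+A^{1/2}\Lambda A^{1/2})^{-1}A^{1/2},\qquad R(A,\Lambda)=\Lambda^{1/2}(I+\Lambda^{1/2}A\Lambda^{1/2})^{-1}\Lambda^{1/2}.$$
For invertible arguments these equal $(A^{-1}+\Lambda)^{-1}$ and $(A+\Lambda^{-1})^{-1}$.

**Definition 2 (Effective kernel).** For $t\ge0$, let $A_0=\Sigma_0$ and consider the equations
$$
\begin{aligned}
T_d&=\sum_{i=1}^mR_i^t(A_d),\\
T_{\ell-1}&=k_\ell\,\mathbb E\,R(A_{\ell-1},D_\ell T_\ell D_\ell/k_\ell)&&(2\le\ell\le d),\\
A_\ell&=\Sigma_\ell+\mathbb E\big[D_\ell\,P(A_{\ell-1},D_\ell T_\ell D_\ell/k_\ell)\,D_\ell\big]&&(1\le\ell\le d).
\end{aligned}\tag{4}
$$
The *effective kernel* is $\Theta^S=A_d(0)$. The *offset covariance* $V$ is the right derivative of $A_d(t)$ at $t=0$.

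Since $P(A,0)=A$, Eq. [4] reduces to Eq. [2] at infinite width.

**Theorem 1.** *Eq. [4] has a unique solution with $A_1,\dots,A_d\succ0$, and iteration from $A_\ell=\Theta_\ell$ converges to it geometrically. The matrix $V$ exists and is positive semidefinite.*

*For all $m$, $S$, $Y$ and $k_1,\dots,k_d$, there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le C/k$, independent of $W_d$, on which $\mathbf K\succ0$. The following hold for every row $i$.*

**(a)** $\mathbb E\big[\|K_i-\Theta^S\|;\mathcal E\big]\le C/\sqrt k$.

**(b)** *On $\mathcal E$, given all weights other than row $i$ of $W_d$, the offset $\xi_i$ has law $\mathcal N(0,V_i)$, where*
$$\mathbb E\big[\|V_i-V\|;\mathcal E\big]\le C\log^2k/\sqrt k.$$

**(c)** *Let $\xi\sim\mathcal N(0,V)$ and $\tilde Y_i=\xi+\Theta^SR_i(\Theta^S)(y_i-\xi)$. If $h:\mathbb R^n\to\mathbb R$, its gradient and its Hessian are bounded by $1$, then*
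$$\big|\mathbb E[h(\hat Y_i);\mathcal E]-\mathbb E\,h(\tilde Y_i)\big|\le C\log^2k/\sqrt k .$$

The proof is given in Appendices A–E.

Theorem 1 of [1] is recovered by taking $S=\emptyset$. Then $K_i=\mathbf K_{i,i}$ and $\Theta^S=\Theta_d$, while the blocks between different rows are $O(k^{-1/2})$ by Lemma 5. That theorem involves only one or two distinct columns at a time, and for these our assumption on $\lambda$ is automatic for the ReLU.

## 3. From the NTK to the NNGP Kernel

We next identify where the infinite width formula stops being accurate, and what replaces it when observations are abundant. The proof is in Appendix F.

**Corollary 1.** *We have $\Sigma_d\preceq\Theta^S\preceq\Theta_d$, and*
$$c\min(1,|S|/k)\le\|\Theta_d-\Theta^S\|\le C\min(1,|S|/k),\qquad\|V\|\le C\min(1,|S|/k).$$
*If every column has at least $r\geq 1$ observed entries, then $\|\Theta^S-\Sigma_d\|+\|V\|\le Ck_d/r$.*

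Thus, for a fixed prior and $k\to\infty$, the kernel used on each row tends to that of [1] exactly when $|S|=o(k)$. The following example shows that the imputed values themselves change beyond this threshold.

*Example.* Take the ReLU, $d=1$, $Z=I_2$ and $\gamma=m/k$. Suppose the first column is fully observed with entries $\pm1$ and the second is missing. Eq. [4] gives
$$A_1=\begin{pmatrix}a&1/\pi\\1/\pi&2\end{pmatrix},\qquad a=1+\frac{a+t}{a+t+2\gamma}.$$
At $t=0$ we obtain
$$a=1-\gamma+\sqrt{1+\gamma^2},\qquad V_{11}=\frac{\gamma}{\sqrt{1+\gamma^2}\,\big(1+\gamma+\sqrt{1+\gamma^2}\big)},$$
and the other entries of $V$ vanish. So $\hat Y_{i2}$ is asymptotically Gaussian with mean $Y_{i1}/(\pi a)$ and variance $V_{11}/(\pi a)^2$.

The formula of [1] gives $Y_{i1}/(2\pi)\approx0.159\,Y_{i1}$. At $m=k$ the mean is about $0.225\,Y_{i1}$ and the standard deviation is about $0.102$. As $\gamma\to\infty$ the imputation tends to $Y_{i1}/\pi$. In this example $(K_i)_{12}=(H_1^TH_1)_{12}$ is an average of $k$ independent nonconstant variables, so the rate in Theorem 1(a) cannot be improved.

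## 4. Discussion

We have described NTK matrix completion when the number of rows is unrelated to the widths. Three features of the answer stand out.

- **Explicit.** The law of an imputed row is determined by equations among $n\times n$ matrices.
- **Uniform.** One error bound covers $m\ll k$, $m\asymp k$ and $m\gg k$, with arbitrary bottlenecks and observation patterns.
- **Interpretable.** The *positions* observed in other rows change the kernel. Their *values* enter only through a centered offset, so the mean of $\tilde Y_i$ does not use them.

#### Training beyond the Linearized Network

Theorem 1 concerns regression with the kernel at initialization. This is the solution reached by training the linearized network from zero output. We do not claim that the nonlinear network stays close to its linearization when $m\gtrsim k$.

#### Matrices with Many Columns

Our constants are polynomial in $n/\lambda$, with an exponent that we have not optimized. The regime $n\gtrsim k$ remains open.

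## Materials and Methods

The proofs use several established ideas. We separate the forward and backward passes by Gaussian conditioning, as in [3, 4, 16]. We remove one unit at a time, following the leave-one-out method of random matrix theory [17]. The stability argument for monotone, subhomogeneous maps goes back to [18, 19]. We also use Markov's inequality for polynomials [20, §5.1]: a real polynomial $f$ of degree at most $N$ satisfies $|f'(0)|\le2N^2t_0^{-1}\max_{[0,t_0]}|f|$.

# Appendix

## A. Preliminaries

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Put $t_0=\lambda/(4n)$. Except in Lemma 1, we take $t\in[0,t_0]$. Each $\Sigma_\ell$ has unit diagonal, so $\lambda\le1$, $\|\Theta_\ell\|\le C$, and $\mathbb E(D_\ell)_{jj}^2=\beta$, where $\beta=\mathbb E\phi'(g)^2>0$.

The matrix $P(A,\Lambda)$ increases with $A$ and decreases with $\Lambda$, while $R(A,\Lambda)$ decreases with $A$ and increases with $\Lambda$. This is clear for invertible arguments and extends by continuity. Moreover,
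$$P(sA,\Lambda/s)=sP,\qquad R(sA,\Lambda/s)=R/s,\qquad 0\preceq A-P\preceq A\Lambda A,\qquad P\Lambda P\preceq P.\tag{5}$$
For $A\succ0$, completing the square gives
$$u^TR(A,\Lambda)u=\min_z\big\{z^T\Lambda z+|A^{-1/2}(u-z)|^2\big\}.\tag{6}$$

Bold matrices have $n\times n$ blocks $\mathbf X_{ab}$. We write $\operatorname{ptr}\mathbf X=\sum_a\mathbf X_{aa}$ and $\mathbf X[w,v]=\sum_{a,b}w_a\mathbf X_{ab}v_b$. For independent standard Gaussian vectors $w,v$, an entrywise computation gives
$$\mathbb E\|\mathbf X[w,v]\|_F^2=\|\mathbf X\|_F^2,\qquad\mathbb E\|\mathbf X[w,w]-\operatorname{ptr}\mathbf X\|_F^2\le2\|\mathbf X\|_F^2.\tag{7}$$
For symmetric $\mathbf X$, the identity $u^T(\operatorname{ptr}\mathbf X)u=\operatorname{tr}(\mathbf X(I\otimes uu^T))$ gives
$$\|\operatorname{ptr}\mathbf X\|\le\operatorname{rank}(\mathbf X)\,\|\mathbf X\|.\tag{8}$$

## B. Stability of the Fixed Point Equations

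Let $\mu=(\mu_1,\dots,\mu_d)$ be any laws on diagonal matrices of norm at most $\|\phi'\|_\infty$. For a positive definite tuple $A=(A_1,\dots,A_d)$, with $A_0=\Sigma_0$, define $T^\mu_\ell(A)$ by the first two lines of Eq. [4] with $D_\ell\sim\mu_\ell$. Let $\Psi^\mu_\ell(A)$ be the resulting expectation in the third line. If $\nu$ denotes the laws of $D_1,\dots,D_d$, then Eq. [4] reads $A=\Sigma+\Psi^\nu(A)$. Inequalities between tuples are understood layer by layer.

**Lemma 1.** *Suppose $A$ and $A'$ both satisfy $\max_\ell\|A_\ell-\Sigma_\ell-\Psi_\ell^\mu(A)\|\le\varepsilon\le\lambda/4$. Then $A'\preceq(1+4\varepsilon/\lambda)A$, and conversely. Eq. [4] has a unique positive definite solution. It lies between $\Sigma$ and $\Theta$, and iteration from $\Theta$ converges to it geometrically.*

*Proof.* Suppose $A'\preceq sA$ with $s\ge1$. Then $R_i^t(A_d')\succeq R_i^t(A_d)/s$. Monotonicity and Eq. [5] give $T^\mu(A')\succeq T^\mu(A)/s$ by backward induction, and hence
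$$\Psi^\mu(A')\preceq s\Psi^\mu(A).\tag{9}$$

Take the least $s\ge1$ such that $A'\preceq sA$ and $A\preceq sA'$. By Eq. [9],
$$A'\preceq\Sigma+s\Psi^\mu(A)+\varepsilon I\preceq sA-\big((s-1)\lambda-2s\varepsilon\big)I,$$
and the same holds with $A,A'$ exchanged. Minimality of $s$ forces $(s-1)\lambda\le2s\varepsilon$. This proves the first claim, and $\varepsilon=0$ gives uniqueness.

Eq. [9] with $s=1$ shows that $\Psi^\nu$ is monotone. Since $P\preceq A$, we have $\Sigma+\Psi^\nu(\Theta)\preceq\Theta$. The iterates from $\Theta$ therefore decrease and stay above $\Sigma$. By continuity their limit $A$ is a solution. If an iterate is at most $sA$, the next is at most $\Sigma+s(A-\Sigma)\preceq(s-c(s-1))A$. Thus $s-1$ decreases geometrically. ∎

The matrices $T_\ell$ can have very different sizes in different directions, so we measure errors in a weighted norm. Let $r_j$ be the number of observed entries in column $j$, and set
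$$\delta_{\ell j}=\min(r_j,k_{\ell+1},\dots,k_d),\qquad\Delta_\ell=\operatorname{diag}_j\big(\max(k,\delta_{\ell j})\big),\qquad|X|_\ell=\|\Delta_\ell^{-1/2}X\Delta_\ell^{-1/2}\|.$$
In particular $\delta_{dj}=r_j$.

**Lemma 2.** *Suppose $cI\preceq A_\ell\preceq CI$ and $\int D_{jj}^2\,d\mu_\ell\ge c$ for all $\ell\ge1$ and all $j$. Then $T_\ell=T_\ell^\mu(A)$ satisfies*
$$c\operatorname{diag}(\delta_\ell)\preceq T_\ell\preceq C\operatorname{diag}(\delta_\ell).$$
*For $\ell\ge2$ and every diagonal $D$ with $\|D\|\le\|\phi'\|_\infty$, we also have $k_\ell R(A_{\ell-1},DT_\ell D/k_\ell)\preceq C\operatorname{diag}(\delta_{\ell-1})$.*

*Proof.* Each $R_i^t(A_d)$ lies between $c$ and $C$ times the coordinate projection onto $S_i$. Summing over $i$ proves the case $\ell=d$.

Given the bounds for $T_\ell$, use monotonicity of $R$ to replace both of its arguments by diagonal bounds. The matrix $k_\ell R(A_{\ell-1},DT_\ell D/k_\ell)$ then lies between the diagonal matrices with entries $cD_{jj}^2\min(\delta_{\ell j},k_\ell)$ and $C\min(\delta_{\ell j},k_\ell)$. Integrating over $D$ completes the induction. ∎

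In particular, $T_\ell\preceq C\Delta_\ell$ and $T_\ell+kI\succeq c\Delta_\ell$. The next lemma controls the contribution of one hidden unit.

**Lemma 3.** *In the setting of Lemma 2, fix $\ell$ and $D$. Put $\Lambda=DT_\ell D/k_\ell$, $P=P(A_{\ell-1},\Lambda)$ and $R=R(A_{\ell-1},\Lambda)$.*

*For $\ell\ge2$, let $A'\succeq cI$, $T'\succeq0$ and $B$ be $n\times n$ matrices, and define*
$$q'(u,z)=\frac{z^TDT'Dz}{k_\ell}+\Big|A'^{-1/2}\Big(u-z-\frac{BDz}{\sqrt{k_\ell}}\Big)\Big|^2,$$
$$\varepsilon=\|A'-A_{\ell-1}\|+|T'-T_\ell|_\ell+\|B\Delta_\ell^{-1/2}\|.$$
*Define $R'$ by $u^TR'u=\min_zq'(u,z)$. Then*
$$|k_\ell(R'-R)|_{\ell-1}\le C(\varepsilon+\varepsilon^2).$$
*If $\varepsilon\le c$, the matrix of $q'(0,\cdot)$ has an inverse $P'$, and $\|P'-P\|\le C\varepsilon$.*

*For $\ell=1$, the last bound holds with $P'=P(\Sigma_0,DT'D/k_1)$ and $\varepsilon=|T'-T_1|_1\le c$.*

*Proof.* Let $\ell\ge2$. Let $q(u,z)$ be the form in Eq. [6] for $(A_{\ell-1},\Lambda)$, and put $\sigma=|\Delta_\ell^{1/2}Dz|^2/k_\ell$. Since $\Delta_\ell\preceq C(T_\ell+kI)$ and $|z|^2\le2|u|^2+Cq$, we have
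$$\sigma\le C\big(q+(k/k_\ell)|u|^2\big).$$
Next,
$$|z^TD(T'-T_\ell)Dz|/k_\ell\le\varepsilon\sigma,\qquad |BDz|/\sqrt{k_\ell}\le\varepsilon\sqrt\sigma,\qquad\|A'^{-1}-A_{\ell-1}^{-1}\|\le C\varepsilon .$$
Expanding the square gives
$$|q'-q|\le\theta\big(q+(k/k_\ell)|u|^2\big),\qquad\theta=C(\varepsilon+\varepsilon^2).$$

Minimizing over $z$ yields $\pm(R'-R)\preceq\theta(R+(k/k_\ell)I)$. When $\theta>1$, the lower bound on $R'$ follows simply from $R'\succeq0$. By Lemma 2, $k_\ell R+kI\preceq C\Delta_{\ell-1}$, which proves the bound for $R'$.

At $u=0$, the matrix of $q$ is $P^{-1}$, and that of $q'$ lies between $(1\pm\theta)P^{-1}$. Since $P\preceq CI$, the bound for $P'$ follows.

For $\ell=1$, let $\Lambda'=DT'D/k_1$. Then $\pm(\Lambda'-\Lambda)\preceq C\varepsilon(\Lambda+I)$. Hence $I+\Sigma_0^{1/2}\Lambda'\Sigma_0^{1/2}$ lies between $(1\pm C\varepsilon)(I+\Sigma_0^{1/2}\Lambda\Sigma_0^{1/2})$, and we conclude by inverting. ∎

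## C. A Gaussian Model for the Finite Width NTK

Let $\hat\Sigma_0=\Sigma_0$ and $\hat\Sigma_\ell=H_\ell^TH_\ell$. Let $D_{\ell,a}$ be the diagonal matrix obtained by applying $\phi'$ to row $a$ of $G_\ell$, and let $\hat\nu_\ell$ be the empirical law of these $k_\ell$ matrices. Define $\mathcal E$ as the event that, for all $\ell$ and $j$,
$$\|\hat\Sigma_\ell-\Sigma_\ell\|\le\lambda/2,\qquad\int D_{jj}^2\,d\hat\nu_\ell\ge\beta/2.$$

**Lemma 4.** *We have $\mathbb E\|\hat\Sigma_\ell\|^2\le C$, $\mathbb P(\mathcal E^c)\le C/k$ and $\mathbb E[\|\hat\Sigma_\ell-\Sigma_\ell\|^2;\mathcal E]\le C/k$. For every deterministic Borel function $f$ with values in $\mathbb R^{n\times n}$ and $\|f\|\le C$,*
$$\mathbb E\Big\|\int f\,d(\hat\nu_\ell-\nu_\ell)\Big\|^2\le C/k.$$

*Proof.* Given the earlier layers, the rows of $G_\ell$ are independent with law $\mathcal N(0,\hat\Sigma_{\ell-1})$. Linear growth of $\phi$ gives $\mathbb E(\operatorname{tr}\hat\Sigma_\ell)^2\le C(1+\mathbb E(\operatorname{tr}\hat\Sigma_{\ell-1})^2)$, which proves the first bound.

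We prove the bound for $f$ together with $\mathbb E\min(1,\|\hat\Sigma_\ell-\Sigma_\ell\|^2)\le C/k$, by induction on $\ell$. The inductive hypothesis lets us assume $\rho:=\|\hat\Sigma_{\ell-1}-\Sigma_{\ell-1}\|\le\lambda/2$, at a cost of $C/k$. The conditional variances of both empirical averages are then at most $C/k_\ell$.

Their conditional biases vanish for $\ell=1$ and are at most $C\rho$ for $\ell\ge2$. For $\hat\Sigma_\ell$, couple the two Gaussian laws using $\|\hat\Sigma_{\ell-1}^{1/2}-\Sigma_{\ell-1}^{1/2}\|\le\rho/\sqrt\lambda$ and use that $\phi$ is Lipschitz. For $f$, Pinsker's inequality bounds the total variation distance between these laws by $C\rho$. This completes the induction, and Markov's inequality bounds $\mathbb P(\mathcal E^c)$. ∎

Set $\mathbf D_\ell=\bigoplus_aD_{\ell,a}$ and $\mathbf W_\ell=W_\ell\otimes I_n/\sqrt{k_\ell}$. Given the weights, take independent vectors $\zeta_\ell\sim\mathcal N(0,I_{k_{\ell+1}}\otimes\hat\Sigma_\ell)$ for $0\le\ell\le d$, and define
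$$x_1=\zeta_0,\qquad x_{\ell+1}=\mathbf W_\ell\mathbf D_\ell x_\ell+\zeta_\ell.\tag{10}$$
Covariances of these vectors are always taken with the weights fixed. Write $\mathbf K_\ell=\operatorname{Cov}(x_{\ell+1})$, $\mathbf C_\ell=\mathbf D_\ell\mathbf K_{\ell-1}\mathbf D_\ell$ and $\tau_\ell=\operatorname{tr}\mathbf C_\ell/k_\ell$.

By the chain rule, $x_{d+1}$ has the law of the derivative of the network in a standard Gaussian direction of weight space. Hence $\mathbf K_d=\mathbf K$, and $\mathbf K\succeq(\lambda/2)I$ on $\mathcal E$. We call Eq. [10] the *true model*.

Let $Q_\ell$ project onto the column space of $H_\ell$, let $W_\ell'$ be independent copies of the weights, and put
$$\tilde W_\ell=W_\ell(I-Q_\ell)+W'_\ell Q_\ell\qquad(1\le\ell\le d).$$
Given the earlier layers, $\tilde W_\ell$ is standard Gaussian and independent of $W_\ell Q_\ell$, hence of $G_{\ell+1}$. The rest of the forward pass depends on these layers only through $G_{\ell+1}$. Therefore $\tilde W_1,\dots,\tilde W_d$ are independent standard Gaussian matrices, independent of $(G_1,\dots,G_d)$. Also $\operatorname{rank}(W_\ell-\tilde W_\ell)\le n$.

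The *decoupled model* is Eq. [10] with $\tilde W_\ell$ in place of $W_\ell$, keeping the same $\mathbf D_\ell$ and $\hat\Sigma_\ell$.

**Lemma 5.** *In both models,*
$$\mathbb E\tau_\ell^2\le C,\qquad\mathbb E\|(\mathbf K_\ell)_{aa}\|_F^2\le C,\qquad\mathbb E\|\mathbf C_\ell\|_F^2\le Ck_\ell^2/k,$$
*and $\mathbb E\|(\mathbf K_\ell)_{ab}\|_F^2\le C/k$ for $a\ne b$. Moreover, $\mathbb P(\mathcal E\cap\{\max_\ell\tau_\ell>C\})\le C/k$.*

*Proof.* In both models the rows $w_a$ of the $\ell$th weight matrix are independent of $\mathbf C_\ell$, and
$$(\mathbf K_\ell)_{ab}=\mathbf 1_{a=b}\hat\Sigma_\ell+\mathbf C_\ell[w_a,w_b]/k_\ell.$$
Given $\mathbf C_\ell$, the variables $\operatorname{tr}\mathbf C_\ell[w_a,w_a]/k_\ell$ are independent, with mean $\tau_\ell$ and variance at most $2\tau_\ell^2$. We also have $\tau_1\le C$ and $\tau_{\ell+1}\le Ck_{\ell+1}^{-1}\sum_a\operatorname{tr}(\mathbf K_\ell)_{aa}$. The first two bounds follow by induction.

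For $\ell<d$, Chebyshev's inequality shows that the average of those variables exceeds $2\tau_\ell$ with probability at most $2/k$. This gives the last claim.

Finally, put $f_\ell=\mathbb E\|\mathbf C_\ell\|_F^2/k_\ell^2$. By Eq. [7], each off-diagonal block of $\mathbf K_\ell$ has mean square Frobenius norm $f_\ell$. Thus $f_{\ell+1}\le C(1/k_{\ell+1}+f_\ell)$, and $f_1\le C/k_1$. ∎

We now add observations and work on $\mathcal E$. Let $\Pi$ restrict vectors to $S$, and let $\mathbf N=\Pi(\bigoplus_iy_iy_i^T)\Pi^T$. Observe
$$o=\Pi x_{d+1}+\omega,\qquad\omega\sim\mathcal N(0,t\mathbf N),$$
with $\omega$ independent of the $\zeta_\ell$. Let $J_d=\Pi$ and $J_{\ell-1}=J_\ell\mathbf W_\ell\mathbf D_\ell$, so that $o=\sum_\ell J_\ell\zeta_\ell+\omega$. For $1\le\ell\le d$, define
$$\Omega=\operatorname{Cov}(o),\qquad\Gamma_\ell=\operatorname{Cov}(o,\mathbf D_\ell x_\ell),\qquad\mathbf P_\ell=\mathbf C_\ell-\Gamma_\ell^T\Omega^{-1}\Gamma_\ell,\qquad\mathbf R_\ell=J_\ell^T\Omega^{-1}J_\ell,$$
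$$\hat A_\ell=\hat\Sigma_\ell+\operatorname{ptr}\mathbf P_\ell/k_\ell,\qquad\hat T_\ell=\operatorname{ptr}\mathbf R_\ell.$$
Thus $\mathbf P_\ell=\operatorname{Cov}(\mathbf D_\ell x_\ell\mid o)$. We will show that $\hat A$ nearly solves Eq. [4].

**Lemma 6.** *On $\mathcal E$,*
$$0\preceq\mathbf P_\ell\preceq\mathbf C_\ell,\qquad0\preceq\mathbf R_\ell\preceq(2/\lambda)I,\qquad\hat T_\ell\preceq C\Delta_\ell.$$
*Let $\circ$ denote the result of setting one $D_{\ell',a}$ to zero, deleting the observations in one row, or passing between the two models. The same bounds hold after this change, and*
$$|\hat T_\ell-\hat T_\ell^\circ|_\ell\le C/k,\qquad\|\hat A_\ell-\hat A_\ell^\circ\|\le C(\|\mathbf C_\ell\|_F+\|\mathbf C^\circ_\ell\|_F)/k_\ell.$$

*Proof.* The bound on $\mathbf P_\ell$ holds because it is a conditional covariance. The bound on $\mathbf R_\ell$ follows from $\Omega\succeq J_\ell(I\otimes\hat\Sigma_\ell)J_\ell^T\succeq(\lambda/2)J_\ell J_\ell^T$.

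Coordinates in column $j$ affect only observations in column $j$, and they do so through layers $\ell+1,\dots,d$. The corresponding submatrix of $J_\ell$ therefore has rank at most $\delta_{\ell j}$. So $(\hat T_\ell)_{jj}\le2\delta_{\ell j}/\lambda$. A positive semidefinite $n\times n$ matrix is at most $n$ times its diagonal, which proves the bound on $\hat T_\ell$.

Put $E=\Pi^T\Pi$. Then $\Pi^T\Omega^{-1}\Pi=E(\Pi^T\Omega\Pi+I-E)^{-1}E$. Consequently $\mathbf P_\ell$ and $\mathbf R_\ell$ are built from $E$, the $\mathbf W$'s, the $\mathbf D$'s and unchanged matrices by sums, products, transposes and inversions. The number of operations depends only on $d$.

Each listed change alters these inputs by rank at most $n^2$. Ranks of perturbations are subadditive under sums and products, and are preserved by inversion. So $\mathbf P_\ell$ and $\mathbf R_\ell$ change by rank at most $C$. Apply Eq. [8] and $\Delta_\ell\succeq kI$. ∎

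## D. Derivation of the Effective Kernel

**Proposition 1.** *Let $A(t)$ solve Eq. [4]. In the true model, for each $t\in[0,t_0]$,*
$$\mathbb E\big[\|\hat A_d(t)-A_d(t)\|;\mathcal E\big]\le C/\sqrt k.$$

*Proof.* By Lemmas 5 and 6, it suffices to treat the decoupled model. We drop the tildes and work on $\mathcal E$.

**Step 1: removing a hidden unit.** Fix unit $a$ of layer $\ell$, and write $D=D_{\ell,a}$ and $x=(x_\ell)_a$. Let $v$ be column $a$ of $W_\ell$. For $\ell\ge2$, let $w$ be row $a$ of $W_{\ell-1}$. Let $\circ$ denote the model with $D$ replaced by zero. Then
$$o=o^\circ+Lx,\qquad L=J_\ell(v\otimes I)D/\sqrt{k_\ell},$$
and $L$ is block column $a$ of $J_{\ell-1}$. The vector $o^\circ$ does not involve $v$, $w$ or $(\zeta_{\ell-1})_a$. Put $T'=\mathbf R^\circ_\ell[v,v]$, so that $L^T(\Omega^\circ)^{-1}L=DT'D/k_\ell$.

Suppose $\ell\ge2$. Given $o^\circ$, the vector $x$ is Gaussian with covariance $A'$ and mean $\Xi o^\circ$, where
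$$A'=\hat\Sigma_{\ell-1}+\frac{\mathbf P^\circ_{\ell-1}[w,w]}{k_{\ell-1}},\qquad\Xi=\frac{(w\otimes I)^T(\Gamma_{\ell-1}^\circ)^T(\Omega^\circ)^{-1}}{\sqrt{k_{\ell-1}}}.$$
Put $B=\Xi J_\ell(v\otimes I)$. Up to an additive constant, minus twice the log density of $(x,o)$ is
$$(o-Lx)^T(\Omega^\circ)^{-1}(o-Lx)+\big|A'^{-1/2}\big(x-\Xi(o-Lx)\big)\big|^2.$$
At $o=Lu$ and $x=u-z$, this is the form $q'(u,z)$ of Lemma 3. Setting $u=0$ identifies the conditional precision of $x$. Minimizing over $z$ gives $u^TL^T\Omega^{-1}Lu$. Hence, in the notation of that lemma,
$$\operatorname{Cov}(x\mid o)=P',\qquad(\mathbf P_\ell)_{aa}=DP'D,\qquad(\mathbf R_{\ell-1})_{aa}=R'.\tag{11}$$
For $\ell=1$, $x$ is independent of $o^\circ$, so the first two identities hold with $P'=P(\Sigma_0,DT'D/k_1)$.

Define
$$\eta_{\ell,a}=\|A'-\hat A_{\ell-1}\|+|T'-\hat T_\ell|_\ell+\|B\Delta_\ell^{-1/2}\|,$$
keeping only the middle term when $\ell=1$. We claim that
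$$\mathbb E[\eta_{\ell,a}^2;\mathcal E]\le C/k.\tag{12}$$
We bound the three terms in turn.

- Since $\mathbf C_{\ell-1}^\circ=\mathbf C_{\ell-1}$, Eq. [7] and Lemma 6 bound the mean square of the first term by $C\,\mathbb E\|\mathbf C_{\ell-1}\|_F^2/k_{\ell-1}^2\le C/k$.
- Let $\bar{\mathbf R}=(I\otimes\Delta_\ell^{-1/2})\mathbf R_\ell^\circ(I\otimes\Delta_\ell^{-1/2})$. Lemma 6 gives $\|\bar{\mathbf R}\|\le C/k$ and $\operatorname{tr}\bar{\mathbf R}\le C$, so $\|\bar{\mathbf R}\|_F^2\le C/k$. Eq. [7] and $|\hat T_\ell-\hat T_\ell^\circ|_\ell\le C/k$ now bound the second term.
- By Eq. [7], the mean square of the third term over $w,v$ is at most
$$k_{\ell-1}^{-1}\operatorname{tr}\big((\Gamma^\circ_{\ell-1})^T(\Omega^\circ)^{-1}\Gamma_{\ell-1}^\circ\big)\,\|\bar{\mathbf R}\|\le C\tau_{\ell-1}/k .$$

Together with Lemma 5, these prove Eq. [12].

**Step 2: removing a row.** Now let $\circ$ denote deletion of the observations in row $i$, and let $w$ be row $i$ of $W_d$. Then
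$$A_i':=\operatorname{Cov}((x_{d+1})_i\mid o^\circ)=\hat\Sigma_d+\mathbf P_d^\circ[w,w]/k_d.$$
The Schur complement formula gives $(\mathbf R_d)_{ii}=R_i^t(A_i')$. As in Step 1, $\eta_i=\|A_i'-\hat A_d\|$ satisfies
$$\mathbb E[\eta_i^2;\mathcal E]\le C/k.\tag{13}$$
This step also holds in the true model, because there too $w$ is independent of $\mathbf P_d^\circ$ and of $\mathcal E$.

Combine the errors by setting
$$\eta^2=\sum_{\ell=1}^d\frac1{k_\ell}\sum_a\eta_{\ell,a}^2+\sum_{j:r_j>0}\frac1{r_j}\sum_{i:(i,j)\in S}\eta_i^2.$$
Then $\mathbb E[\eta^2;\mathcal E]\le C/k$.

**Step 3: $\hat A$ nearly solves the equations for $\hat\nu$.** Let $\mathcal E'=\mathcal E\cap\{\max_\ell\tau_\ell\le C\}$, with $C$ from Lemma 5. On $\mathcal E'$ we have $(\lambda/2)I\preceq\hat A_\ell\preceq CI$, so Lemmas 2 and 3 apply to $(\hat A,\hat\nu)$. Put
$$\rho_\ell=|\hat T_\ell-T_\ell^{\hat\nu}(\hat A)|_\ell.$$
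Lemmas 2 and 6 give $\rho_\ell\le C$.

The matrix $R_i^t(A_i')-R_i^t(\hat A_d)$ is supported on $S_i\times S_i$ and has norm at most $C\eta_i$. Summing over $i$ gives
$$\pm(\hat T_d-T_d^{\hat\nu}(\hat A))\preceq C\eta\operatorname{diag}(r_j),$$
so $\rho_d\le C\eta$.

For unit $a$ of layer $\ell$, the error in Lemma 3 satisfies $\varepsilon_a\le\eta_{\ell,a}+\rho_\ell$. Summing over the units and using Eq. [11], we obtain
$$\rho_{\ell-1}\le C(\rho_\ell+\rho_\ell^2+\eta+\eta^2).$$
Since all $\rho_\ell\le C$, it follows that $\rho_{\ell-1}\le C(\rho_\ell+\eta)$. Thus $\rho_\ell\le C\eta$ for every $\ell$.

For the same unit,
$$\|P'-P\|\le C\varepsilon_a\big(1+\|(\mathbf K_{\ell-1})_{aa}\|\big).$$
For $\varepsilon_a\le c$ this is Lemma 3. Otherwise it follows from $0\preceq P'\preceq(\mathbf K_{\ell-1})_{aa}$ and $0\preceq P\preceq CI$. Averaging over $a$ gives
$$\|\hat A_\ell-\Sigma_\ell-\Psi_\ell^{\hat\nu}(\hat A)\|\le\|\hat\Sigma_\ell-\Sigma_\ell\|+C\eta\Big(1+\frac1{k_\ell}\sum_a\|(\mathbf K_{\ell-1})_{aa}\|^2\Big)^{1/2}.$$
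By Cauchy–Schwarz and Lemmas 4 and 5, the expectation of this residual on $\mathcal E'$ is at most $C/\sqrt k$.

**Step 4: $A$ nearly solves the same equations.** Write $T_\ell=T^\nu_\ell(A)$ and $\rho_\ell'=|T_\ell^{\hat\nu}(A)-T_\ell|_\ell$. Then $\rho_d'=0$, and $\rho'_\ell\le C$ on $\mathcal E$. Apply Lemma 3 at the deterministic pair $(A,\nu)$, with $A'=A_{\ell-1}$, $T'=T_\ell^{\hat\nu}(A)$ and $B=0$. We obtain
$$\rho'_{\ell-1}\le C\rho_\ell'+\Big|\int k_\ell R(A_{\ell-1},DT_\ell D/k_\ell)\,d(\hat\nu_\ell-\nu_\ell)\Big|_{\ell-1},$$
$$\|\Psi_\ell^{\hat\nu}(A)-\Psi_\ell^\nu(A)\|\le C\rho_\ell'+\Big\|\int DP(A_{\ell-1},DT_\ell D/k_\ell)D\,d(\hat\nu_\ell-\nu_\ell)\Big\|.$$
The second inequality is immediate when $\rho_\ell'>c$, since both maps are bounded by $C$.

Both integrands are deterministic and bounded by $C$ in the indicated norms, the first by Lemma 2. Lemma 4 and backward induction therefore give
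$$\mathbb E\big[\|A_\ell-\Sigma_\ell-\Psi_\ell^{\hat\nu}(A)\|;\mathcal E\big]\le C/\sqrt k.$$

**Step 5: conclusion.** Let $\varepsilon$ be the largest residual in Steps 3 and 4. On $\mathcal E'$ we have $\|\hat A_d-A_d\|\le C\varepsilon$. This follows from Lemma 1 with $\mu=\hat\nu$ if $\varepsilon\le\lambda/4$, and from boundedness otherwise. On $\mathcal E\setminus\mathcal E'$ we use $\|\hat A_d-A_d\|\le C(1+\tau_d)$. By Lemma 5 and Cauchy–Schwarz, this event contributes at most $C/\sqrt k$. ∎

## E. Proof of Theorem 1

We work in the true model. Lemma 1 gives the claims about Eq. [4], and Lemma 4 bounds $\mathbb P(\mathcal E^c)$. At $t=0$ we have $K_i=A_i'$. Part (a) is therefore a consequence of Eq. [13] and Proposition 1.

**Existence of $V$.** Write $\Omega$ for the covariance at $t=0$, and put $\Gamma=\Gamma_d$ and $F=\Gamma^T\Omega^{-1}$. On $\mathcal E$,
$$\mathbf N\preceq nI\preceq(2t_0)^{-1}\Omega,\qquad\Gamma^T\Omega^{-1}\Gamma\preceq\mathbf C_d.$$
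Expanding $\mathbf P_d(t)=\mathbf C_d-\Gamma^T(\Omega+t\mathbf N)^{-1}\Gamma$ as a geometric series gives, on $[0,t_0]$,
$$\hat A_d(t)=\sum_{r\ge0}\hat a_rt^r,\qquad\|\hat a_r\|\le C(1+\tau_d)(2t_0)^{-r},\qquad\hat a_1=\frac{\operatorname{ptr}(F\mathbf NF^T)}{k_d}\succeq0.\tag{14}$$

Multiply all hidden widths by an integer $\alpha$ and repeat each row of $(S,Y)$ exactly $\alpha$ times. This multiplies each $T_\ell$ by $\alpha$ and leaves $A(t)$ unchanged. By Proposition 1, $\mathbb E[\hat A_d(t);\mathcal E]\to A_d(t)$ as $\alpha\to\infty$.

The bounds on $\mathbb E[\hat a_r;\mathcal E]$ are uniform in $\alpha$. Along a subsequence, all of these coefficients converge. Dominated convergence then gives
$$A_d(t)=\sum_{r\ge0}a_rt^r\quad\text{on }[0,t_0],\qquad\|a_r\|\le C(2t_0)^{-r}.$$
In particular, $V=a_1$ exists, is positive semidefinite, and satisfies $\|V\|\le C$.

**Part (b).** Return to the original sizes, and let $\circ$ denote deletion of the observations in row $i$. Eq. [14] also holds for this model. By Proposition 1 and Lemmas 5 and 6,
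$$\mathbb E\big[\|\hat A_d^\circ(t)-A_d(t)\|;\mathcal E\big]\le C/\sqrt k\qquad(0\le t\le t_0).$$

Let $N=\lceil\log_2k\rceil$ and $f(t)=\mathbf 1_{\mathcal E}\sum_{r\le N}(\hat a_r^\circ-a_r)t^r$. The omitted tail has expected norm at most $C2^{-N}$, so $\mathbb E\|f(t)\|\le C/\sqrt k$ on $[0,t_0]$. Markov's polynomial inequality extends to polynomials with coefficients in a normed space, by composing with linear functionals. Applying it in the space of integrable random matrices gives
$$\mathbb E\big[\|\hat a_1^\circ-V\|;\mathcal E\big]\le C\log^2k/\sqrt k.\tag{15}$$

Arrange the vector $F^\circ Y_{S^\circ}$ as a $k_d\times n$ matrix $U$, and let $w$ be row $i$ of $W_d$. Then $\xi_i=U^Tw/\sqrt{k_d}$, and $U$ does not involve $w$. Thus $\xi_i$ is conditionally Gaussian with covariance $V_i=U^TU/k_d$. It remains to compare $V_i$ with $\hat a_1^\circ$.

Multiply the rows of $W_d$ by independent uniform signs $s\in\{\pm1\}^m$. This preserves the law of the weights, the event $\mathcal E$, and the matrix $\hat a_1^\circ$. It changes $F^\circ Y_{S^\circ}$ into $Xs$, where column $i'$ of $X$ is $F^\circ$ applied to the part of $Y_{S^\circ}$ in row $i'$. Note that
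$$XX^T=F^\circ\mathbf N^\circ(F^\circ)^T\preceq C\,\mathbf C_d.$$
After the sign change, entry $(j,j')$ of $V_i$ is $s^TX^T(I\otimes e_je_{j'}^T)Xs/k_d$. The mean of $V_i$ over $s$ is therefore $\operatorname{ptr}(XX^T)/k_d=\hat a_1^\circ$. The variance of each entry over $s$ is at most
$$\frac{2\|X^T(I\otimes e_je_{j'}^T)X\|_F^2}{k_d^2}\le\frac{2\|XX^T\|_F^2}{k_d^2}\le\frac{C\|\mathbf C_d\|_F^2}{k_d^2}.$$
Lemma 5 gives $\mathbb E[\|V_i-\hat a_1^\circ\|;\mathcal E]\le C/\sqrt k$. Together with Eq. [15], this proves (b).

**Part (c).** Let $\Phi(K,\xi)=\xi+KR_i(K)(y_i-\xi)$. On $\mathcal E$ we have $K_i\succeq(\lambda/2)I$, and hence
$$|\Phi(K_i,\xi_i)-\Phi(\Theta^S,\xi_i)|\le C\|K_i-\Theta^S\|(1+|\xi_i|).$$
By (b) and the Gaussian tail bound, $\|V_i\|\le\|V\|+1$ and $|\xi_i|\le C\sqrt{\log k}$ outside an event of probability $C\log^2k/\sqrt k$. Since $h$ is bounded and Lipschitz, (a) allows us to replace $K_i$ by $\Theta^S$ in Eq. [3] within the stated error.

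The function $\xi\mapsto h(\Phi(\Theta^S,\xi))$ has Hessian bounded by $C$. By Gaussian interpolation, its expectations under $\mathcal N(0,V_i)$ and $\mathcal N(0,V)$ differ by at most $C\|V_i-V\|$. Part (b) and $\mathbb P(\mathcal E^c)\le C/k$ complete the proof. ∎

## F. Proof of Corollary 1

Take $t=0$. Lemma 1 gives $\Sigma_\ell\preceq A_\ell\preceq\Theta_\ell$. Write $\Lambda_\ell=D_\ell T_\ell D_\ell/k_\ell$ and $P_\ell=P(A_{\ell-1},\Lambda_\ell)$. Subtracting Eq. [4] from Eq. [2],
$$\Theta_\ell-A_\ell=\mathbb E[D_\ell(\Theta_{\ell-1}-A_{\ell-1})D_\ell]+\mathbb E[D_\ell(A_{\ell-1}-P_\ell)D_\ell].\tag{16}$$

**Upper bound.** Lemma 2 gives $\|\Lambda_\ell\|\le C|S|/k$. By Eq. [5], the last term of Eq. [16] has norm at most $C|S|/k$. Induction on $\ell$ and the bound $\|\Theta_d\|\le C$ give the claim.

**Lower bound.** Choose $\ell$ with $k_\ell=k$ and a column $j$ with $r_j\ge|S|/n$. Put $\theta=\min(1,|S|/k)$. By Lemma 2,
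$$\Lambda_\ell\succeq c\theta(D_\ell)_{jj}^2\,e_je_j^T.$$
For $s\geq0$ we have $P(A,se_je_j^T)_{jj}=A_{jj}/(1+sA_{jj})$. Since $1\le(A_{\ell-1})_{jj}\le C$, monotonicity gives
$$(A_{\ell-1}-P_\ell)_{jj}\ge c\theta(D_\ell)_{jj}^2.$$
Eq. [16] now yields $(\Theta_\ell-A_\ell)_{jj}\ge c\theta\beta^2$. By the same equation, each later layer retains at least $\beta$ times this entry. Hence $\|\Theta_d-\Theta^S\|\ge c\theta$.

**Abundant observations.** If all $r_j\ge r$, then $T_d\succeq crI$. Put $X=D_dP_dD_d$. The inequality $P_d\Lambda_dP_d\preceq P_d$ gives $XT_dX\preceq k_dX$, so $\|X\|\le Ck_d/r$. Taking expectations bounds $\|\Theta^S-\Sigma_d\|$.

**The offset.** In the notation of Appendix E, on $\mathcal E$ we have
$$F\mathbf NF^T\preceq C\,\Gamma^T\Omega^{-1}\Gamma=C(\mathbf C_d-\mathbf P_d).$$
The residual $\mathbf D_dx_d-Fo$ has covariance $\mathbf P_d$ and contains the independent summand $-F\Pi\zeta_d$. Therefore $\mathbf P_d\succeq(\lambda/2)FF^T$, and so also
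$$F\mathbf NF^T\preceq C\,\mathbf P_d.$$
Take partial traces, divide by $k_d$, take expectations on $\mathcal E$, and pass to the limit along the subsequence of Appendix E. Proposition 1, applied to $S$ and to $\emptyset$, gives
$$V\preceq C(\Theta_d-\Theta^S),\qquad V\preceq C(\Theta^S-\Sigma_d).$$
Both bounds on $V$ follow. ∎
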